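\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Relu}{ReLU}

\title{Topologically Labeled Data: Separation by Explicit Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hajij and Istvan showed that all topologically labeled data can be separated by a continuous map, and then by a neural network. Their proof uses Urysohn's lemma, the Tietze extension theorem and universal approximation. In this article we obtain both conclusions from one finite cover and one formula. We then give short direct proofs for the two extreme architectures that universal approximation provides: width $n+1$ for data in $\mathbb{R}^n$, and a single hidden layer. No extension theorem or approximation theorem is assumed.
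\end{abstract}

\maketitle

\section{Introduction}

Topology gives a convenient language for asking what a classifier can do. In the formalism of Hajij and Istvan \cite{HI}, the classes of a dataset are disjoint compact subsets of $\mathbb{R}^n$, and a classifier succeeds when it sends them into disjoint discs of $\mathbb{R}^k$. Their main result is that this is always possible, for every $k$, with a continuous map \cite[Theorem 5.4]{HI} and in fact with a neural network \cite[Section 6]{HI}. They construct the map, extend it, and then approximate it. Most of the work lies in the approximation theorems that they quote \cite{Cyb,HS}.

Separation asks for less than approximation, because the discs may have any size. In Theorem \ref{main} we use this freedom to write the network down. If $g(p)\in\{1,\dots,d\}$ is the label of $p$, the network is
\[
F(x)=\sum_{p\in P}t^{\,g(p)}\Relu\big(\delta-\|x-p\|_1\big),
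\]
where $P$ is a finite sample, $\delta$ is the gap between the classes, and $t$ is large. This proves the result of \cite{HI} as it is stated there.

The theorems quoted in \cite{HI} also allow one to fix either the width or the depth. So that nothing is lost by dropping them, we prove both refinements directly, in Theorems \ref{narrow} and \ref{shallow}. The three proofs are independent of each other.

\section{Previous Work}

The argument of \cite{HI} is given in more detail in \cite{HI2}. If only a continuous map is wanted, the classical formula $\sum_i i\Relu(1-\operatorname{dist}(x,\mathcal{D}_i)/\delta)$ already separates the classes $\mathcal{D}_i$, and we do not claim to shorten that. Our concern is the full result, in which the map is a network.

The work closest to Theorem \ref{main} is that of Monico \cite{Mon} and Sung \cite{Sung}. On the way to approximation theorems, both separate two compact sets with two hidden layers. Monico does so through three successive separation lemmas. Sung builds a local separating function by averaging over $SO(n)$ and passing to Riemann sums. Like them we use a finite cover, and summing bump functions over a cover is a standard device. The saving is that our bumps vanish exactly on the other classes and the weights $t^{g(p)}$ treat all labels at once, so there is no error to estimate. Another route is to apply the ReLU implementation of Lipschitz extension \cite[Theorem 9.6]{PZ} to a fine sample. That route needs an error estimate and subnetworks for maxima and minima of many terms.

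Separation at width $n+1$ is stated by Ren and Lim \cite{RL}, who deduce it from Urysohn's lemma and the theorem of Hanin and Sellke \cite{HS}. The max-min recursion in our Theorem \ref{narrow}, its use on finite sets, and its conversion into a network are all taken from \cite{HS}. To treat infinite sets, Hanin and Sellke need a second construction, which enlarges a ball by repeatedly attaching small cones. Our new observation is that sorting the sample by norm gives slopes that are bounded independently of the sample. The second construction is then unnecessary.

Theorem \ref{shallow} combines classical ideas. The passage through cosines is used by Hornik, Stinchcombe and White \cite{HSW}. In place of their appeal to the Stone--Weierstrass theorem, we take high powers of a peaked trigonometric polynomial, as in Lebesgue's proof that the trigonometric system is complete. The staircase approximation in one variable is standard.

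\section{Background}

By a \textit{network} with activation $\sigma:\mathbb{R}\to\mathbb{R}$ we mean a composition
\[
A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
\]
where the maps $A_i$ are affine and $\sigma$ acts on each coordinate. It has $L$ \textit{hidden layers}, and its \textit{width} is the largest output dimension of $A_1,\dots,A_L$. We put $\Relu(v)=\max(v,0)$. The ReLU networks of Theorems \ref{main} and \ref{narrow} are nonnegative on the labeled data, so it makes no difference if $\Relu$ is also applied to the output, as in \cite{HI}. An activation is \textit{sigmoidal} if it is continuous, tends to $0$ at $-\infty$, and tends to $1$ at $+\infty$.

We write $\|x\|$ for the Euclidean norm and $\|x\|_1=\sum_j|x_j|$, so that $\|x\|\le\|x\|_1$.

\section{Labeled Data in a Topological Setting}

Following \cite{HI}, \textit{topologically labeled data} is a triple $(D,h,g)$. Here $D$ is a finite disjoint union of compact manifolds, $h:D\to\mathbb{R}^n$ is continuous, and $g$ is a continuous map from a closed set $K\subset h(D)$ onto a finite discrete set of labels. We name the labels $1,\dots,d$ and call $\mathcal{D}_i=g^{-1}(i)$ the \textit{classes}.

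We use only that the classes are nonempty, compact and pairwise disjoint. In particular there is a number $\delta>0$ such that
\begin{equation}\label{gap}
x,p\in K\ \text{ and }\ \|x-p\|<\delta\quad\Longrightarrow\quad g(x)=g(p).
\end{equation}

\section{The Separation Theorem}

\begin{definition}[\cite{HI}]\label{sep}
A continuous map $f:\mathbb{R}^n\to\mathbb{R}^k$ \textit{separates} $(D,h,g)$ if the sets $f(\mathcal{D}_1),\dots,f(\mathcal{D}_d)$ lie, respectively, in $d$ pairwise disjoint embedded $k$-dimensional discs.
\end{definition}

Say that a continuous function $F:\mathbb{R}^n\to\mathbb{R}$ \textit{orders} the data if
\[
\max_{\mathcal{D}_i}F<\min_{\mathcal{D}_{i+1}}F\qquad(1\le i<d).
\]
The sets $F(\mathcal{D}_i)$ then lie in disjoint compact intervals $J_i$ of positive length. Hence $(F,0,\dots,0)$ separates the data in $\mathbb{R}^k$, with discs $J_i\times[-1,1]^{k-1}$. If $F$ is a network, so is this map, with the same hidden layers.

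\begin{theorem}\label{main}
For all topologically labeled data $(D,h,g)$ in $\mathbb{R}^n$ and every $k\ge1$, there is a continuous map $\mathbb{R}^n\to\mathbb{R}^k$ that separates the data. It can be taken to be a ReLU network with two hidden layers.
\end{theorem}

\begin{proof}
For $p\in K$ let $\beta_p(x)=\Relu(\delta-\|x-p\|_1)$. The open sets $\{\beta_p>0\}$ cover $K$, so there is a finite set $P\subset K$ for which $s=\sum_{p\in P}\beta_p$ is positive on $K$. Choose $t>\max_K s/\min_K s$ and put
\[
F=\sum_{p\in P}t^{\,g(p)}\beta_p .
\]
By \eqref{gap}, only terms with $g(p)=i$ can be nonzero on $\mathcal{D}_i$. Thus $F=t^is$ on $\mathcal{D}_i$. Since $t^i\max_Ks<t^{i+1}\min_Ks$, the function $F$ orders the data. It is a network with two hidden layers because $|v|=\Relu(v)+\Relu(-v)$.
\end{proof}

\section{Neural Networks of Prescribed Architecture}

Can the network be chosen with a softmax output, with small width, or with one hidden layer? We take these questions in turn. As above, a network that orders the data yields separation in every $\mathbb{R}^k$.

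\subsection{Softmax Networks}

The softmax of $z\in\mathbb{R}^d$ is the point $w$ of the standard simplex with $w_i=e^{z_i}/\sum_je^{z_j}$. In \cite{HI} the point $w$ receives the label $i$ when it is interior to the Voronoi cell of the $i$th vertex. This means that $w_i>w_j$ for all $j\ne i$.

\begin{proposition}
If a network $F$ orders the data, then a softmax network with the same hidden layers labels every point of $K$ correctly and separates the data.
\end{proposition}

\begin{proof}
Choose $\tau_j$ strictly between $\max_{\mathcal{D}_j}F$ and $\min_{\mathcal{D}_{j+1}}F$, and let $z_i=\sum_{j<i}(F-\tau_j)$. On $\mathcal{D}_i$ the difference $z_{j+1}-z_j=F-\tau_j$ is positive for $j<i$ and negative for $j\ge i$. So the softmax of $z$ maps $\mathcal{D}_i$ into $U_i=\{w\in\mathbb{R}^d: w_i>w_j\text{ for all }j\ne i\}$. The sets $U_i$ are open, convex and disjoint. For the $i$th disc, take a small closed neighborhood of the convex hull of the image of $\mathcal{D}_i$.
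\end{proof}

\subsection{Networks of Width $n+1$}

\begin{theorem}\label{narrow}
For all topologically labeled data in $\mathbb{R}^n$ there is a ReLU network $F$ of width $n+1$ with $|F-g|\le1/3$ on $K$. In particular, $F$ orders the data.
\end{theorem}

\begin{proof}
The first layer can absorb a translation, so we may assume that all coordinates are positive on $K$. Let $R=\max_K\|x\|$ and $M=2d/\delta^2$. For $p\in K$ define the affine function $r_p(x)=M\langle p,p-x\rangle$. If $q\in K$ and $\|q\|\le\|p\|$, then by \eqref{gap}
\begin{equation}\label{key}
r_p(q)=\frac M2\big(\|p-q\|^2+\|p\|^2-\|q\|^2\big)\ \ge\ \frac{d}{\delta^2}\|p-q\|^2\ \ge\ |g(p)-g(q)|.
\end{equation}

Cover $K$ by open balls of radius $\min(\delta,1/(3MR))$ with centers $p_1,\dots,p_N\in K$, numbered so that $\|p_1\|\le\dots\le\|p_N\|$. Put $a_j=g(p_j)-r_{p_j}$ and $b_j=g(p_j)+r_{p_j}$, and define
\[
y_0=0,\qquad y_j=\min\big(b_j,\max(a_j,y_{j-1})\big).
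\]
Since $a_i(p_i)=b_i(p_i)=g(p_i)$, we have $y_i(p_i)=g(p_i)$. No later step changes this value, because \eqref{key} gives $a_j(p_i)\le g(p_i)\le b_j(p_i)$ for $j>i$. So $y_N=g$ at every center. Also $y_N$ is $MR$-Lipschitz, being built from $MR$-Lipschitz functions by maxima and minima. Every $x\in K$ is within $1/(3MR)$ of a center with the same label, and therefore $|y_N(x)-g(x)|\le1/3$.

To compute $y_N$ on $K$, use the hidden layers $(x,u_1),(x,v_1),\dots,(x,u_N),(x,v_N)$, where
\[
u_j=\Relu(y_{j-1}-a_j),\qquad v_j=\Relu(b_j-a_j-u_j).
\]
We have $y_j=b_j-v_j$, and $\Relu(x)=x$ on $K$. So each layer is $\Relu$ of an affine function of the preceding one, and $y_N$ is an affine function of the last.
\end{proof}

The same argument proves the theorem of \cite{HS} that width $n+1$ suffices to approximate any continuous $g:K\to\mathbb{R}$, though not their bound on the depth. Given $\varepsilon>0$, uniform continuity and boundedness give $M$ with $|g(p)-g(q)|\le\varepsilon+\frac M2\|p-q\|^2$ on $K$. Add $\varepsilon$ to each $r_p$. Step $i$ then leaves an error of at most $\varepsilon$ at $p_i$, and later steps cannot increase it. For a fine enough cover, $|y_N-g|\le3\varepsilon$ on $K$.

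\subsection{Networks with One Hidden Layer}

\begin{theorem}\label{shallow}
Let $\sigma$ be sigmoidal or equal to $\Relu$. All topologically labeled data can be ordered by a network with activation $\sigma$ and one hidden layer.
\end{theorem}

\begin{proof}
We may assume that $\sigma$ is sigmoidal, since $\Relu(v+1)-\Relu(v)$ is. Rescale so that $K$ has diameter at most $1$, and let $u(x)=\prod_j\cos x_j$. On the closed unit ball $0<u\le1$, and $u=1$ only at the origin. By compactness there is $\theta\in(0,1)$ such that $u(x-p)<\theta$ whenever $x,p\in K$ have different labels. Choose a finite $P\subset K$ such that the sets $\{x:u(x-p)>\theta\}$, $p\in P$, cover $K$. For positive integers $m_i$ put
\[
s_i(x)=\sum_{p\in P\cap\mathcal{D}_i}\big(u(x-p)/\theta\big)^{m_i}.
\]
The largest of the ratios in this sum is continuous in $x$. It is greater than $1$ on the compact set $\mathcal{D}_i$ and less than $1$ on the compact set $K\setminus\mathcal{D}_i$. So we can choose $m_1,\dots,m_d$ in turn, so large that
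\[
s_i<1/d\ \text{ on }K\setminus\mathcal{D}_i,\qquad s_i>T_i:=1+\max_K\sum_{j<i}s_j\ \text{ on }\mathcal{D}_i.
\]
For $i\ge2$, the function $G=\sum_js_j$ is less than $T_i$ on $\mathcal{D}_{i-1}$ and greater than $T_i$ on $\mathcal{D}_i$. Hence $G$ orders the data, and so does every continuous function uniformly close enough to $G$ on $K$.

By the identity $2\cos a\cos b=\cos(a+b)+\cos(a-b)$, the function $G$ is a finite linear combination of cosines of affine functions. It therefore suffices to approximate $\cos v$ uniformly on a compact interval with one hidden layer. Divide the interval by points $v_0<\dots<v_J$ with equal spacing $\rho$. Let $c_j=\cos v_j-\cos v_{j-1}$, so that $|c_j|\le\rho$, and let $H$ be the indicator function of $[0,\infty)$. The staircase
\[
\cos v_0+\sum_{j=1}^Jc_jH(v-v_j)
\]
is within $\rho$ of $\cos v$. Replace each $H(v-v_j)$ by $\sigma(\lambda(v-v_j))$. For any $v$, at most one term has $|v-v_j|<\rho/2$, and it changes by at most $\rho(1+\sup|\sigma|)$. The total change in the other terms tends to $0$ uniformly in $v$ as $\lambda\to\infty$. Taking $\rho$ small and then $\lambda$ large completes the proof.
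\end{proof}

\section{Shape of Data and Width of Networks}

We close with the known obstructions, included for completeness. Part (1) below is \cite[Theorem 7.1]{HI}, with the same kernel argument. Part (2) follows the level-set arguments of \cite{HS,Joh}. It shows that the width in Theorem \ref{narrow} cannot be lowered.

\begin{theorem}
In the closed unit ball of $\mathbb{R}^n$, give the origin one label and the unit sphere another. This data is not separated by
\begin{enumerate}
\item any network whose first layer has fewer than $n$ units;
\item any ReLU network $F:\mathbb{R}^n\to\mathbb{R}$ of width at most $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The kernel of the first weight matrix contains a unit vector, and the network takes the same value there as at the origin.

(2) If $n=1$ then $F$ is monotone, so an interval containing $F(-1)$ and $F(1)$ contains $F(0)$. Let $n\ge2$, and pad each hidden layer with zero units to size $n$. We show by induction on the number of hidden layers that from every point there starts an unbounded path on which $F$ is constant. The path from the origin meets the sphere, which proves (2).

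If $F$ is affine, a ray will do. Otherwise write $F=G\circ\Relu\circ A$. If $A$ is singular, a ray will again do. If $A$ is invertible, it suffices to treat $G\circ\Relu$. From a point with a nonpositive coordinate, decrease that coordinate to $-\infty$. From any other point, follow the path given by induction for $G$. If some coordinate reaches $0$, stop at the first such time and decrease that coordinate to $-\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cyb} G. Cybenko, \textit{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{HI2} M. Hajij and K. Istvan, \textit{A topological framework for deep learning}, arXiv:2008.13697 (2020).

\bibitem{HI} M. Hajij and K. Istvan, \textit{Topological deep learning: classification neural networks}, arXiv:2102.08354 (2021).

\bibitem{HS} B. Hanin and M. Sellke, \textit{Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278 (2017).

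\bibitem{HSW} K. Hornik, M. Stinchcombe and H. White, \textit{Multilayer feedforward networks are universal approximators}, Neural Networks \textbf{2} (1989), 359--366.

\bibitem{Joh} J. Johnson, \textit{Deep, skinny neural networks are not universal approximators}, International Conference on Learning Representations, 2019.

\bibitem{Mon} C. Monico, \textit{An elementary proof of a universal approximation theorem}, arXiv:2406.10002 (2024).

\bibitem{PZ} P. Petersen and J. Zech, \textit{Mathematical theory of deep learning}, arXiv:2407.18384 (2024).

\bibitem{RL} J. Ren and L.-H. Lim, \textit{Low-dimensional topology of deep neural networks}, arXiv:2606.31856 (2026).

\bibitem{Sung} C. Sung, \textit{Geometric separation and constructive universal approximation with two hidden layers}, arXiv:2602.12482 (2026).

\end{thebibliography}

\end{document}
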